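# Recognizing Semi-Algebraic 3D Objects from a Generic Perspective Contour: The Ambiguous Faces of Class at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one contour, seen by a calibrated perspective camera, determines the curved object that produced it, whatever recognition method is used. We consider all curved faces (surface patches or creases) of semi-algebraic objects whose class, the degree of the dual surface, is at least five. Fix such a face and any countable library of models. We prove that, unless the face is *bifocal*, any arc of its contour from almost any viewpoint determines a piece of the face and its position, up to a dilation about the camera. The bifocal faces form an explicit family of surfaces of revolution, and each is ambiguous from an open set of viewpoints. For the other faces of class at least five, seven exact random points of the face's contour suffice with probability one, whatever the algebraic complexity and the library size. Classes three and four are left open.

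## Introduction

This paper studies how much a single perspective image can reveal about a curved object. Lindenbaum and Ben-David showed that a number of random edge features, logarithmic in the complexity of a semi-algebraic object, forces every consistent hypothesis to look like the true instance (Lindenbaum and Ben-David 94). Their error is measured in the image. It becomes a statement about the scene only if different scenes give different contours. When they do not, no amount of data helps.

We decide when this happens, for a calibrated camera, a generic viewpoint, and every curved face of class at least five. This range includes all nonsingular projective surfaces of degree three or more. No restriction is placed on the singularities of the underlying algebraic surface. The rival object is any semi-algebraic set, placed in any position, however accidental.

There is exactly one family of exceptions. The tangent planes of a prolate spheroid have a constant product of distances from the two foci. Giving the two distances different exponents defines the *bifocal* surfaces. Theorem 1 states that a face of class at least five is ambiguous if and only if it is bifocal. For all the other faces in this range, Theorem 2 deduces that seven exact features of the face recognize and localize it against any countable library. A corollary covers small measurement errors. It does not replace the VC-dimension bounds, which hold at a fixed noise level and for every viewpoint.

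Related questions have been studied in several settings. Kriegman and Ponce compute the pose of algebraic models from contours by elimination (Kriegman and Ponce 90). The outline of a nonsingular algebraic surface under a general projection determines it, among such surfaces, up to a projective transformation (d'Almeida 92; Forsyth 93). The closest earlier work extends this reconstruction, with finitely many candidates, to surfaces with ordinary singularities (Gallet et al. 19). These methods use the singular points of the whole complex outline and restrict the singularities of the surface. Other uniqueness questions have been treated for polytopes seen from a whole sphere of viewpoints (Myroshnychenko 17), for finite point sets (Ottaviani and Thomas 26), and for ellipsoids (Werman 26).

We use the classical duality between contours and plane sections. Our passage from plane sections to the whole surface is an elementary relative of the Grauert–Mülich argument applied to linear sections in (Patel et al. 20). The final count of features is the standard dimension argument of identification theory; compare (Sontag 02).

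The first part of the paper defines ambiguity and constructs the exceptions. The second proves that there are no others and counts the features.

## Contours and Tangent Planes

An *object* is a compact semi-algebraic subset of $\mathbb R^3$. Partition its boundary into finitely many connected semi-algebraic analytic manifolds, so that the frontier of each is a union of pieces of lower dimension. The pieces of dimension one or two are its *faces*.

We use the standard facts on semi-algebraic sets (Bochnak et al. 98). First-order definitions preserve them, those of positive measure have interior, and semi-algebraic choices exist and are analytic on a dense open set.

A calibrated camera at $p$ records lines through $p$. The *contour* of a face $X$ consists of the lines $px$ with $x\in X$, where for a surface we require that the tangent plane at $x$ contain $p$. The contour of an object is the union of the contours of its faces and the lines to its vertices, hidden parts included. It has dimension at most one. Viewpoints always lie outside the objects.

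A plane $\{y:n\cdot y=h\}$ has homogeneous coordinates $\xi=(n,h)$. It is *tangent* to $X$ at $x$ if it contains $x$ and the tangent space there. The pairs (point, tangent plane) form a connected analytic surface.

**Definition 1:** A face is *curved* if the normals $n$ of its tangent planes fill an open set. Its tangent planes are then Zariski dense in an irreducible surface $G(\xi)=0$. The degree $d$ of $G$ is the *class* of the face.

**Example:** Only straight edges and developable patches are not curved. A nonsingular projective surface of degree $k$ has class $k(k-1)^2$. The crease formed by two general quadrics has class 8, a torus has class 4, and nonsingular quadrics and conics have class 2.

Near a general tangent plane of a curved face, $h$ is an analytic function of $n$, homogeneous of degree one, and the point of contact is $x=\nabla h$. We put

$$m=n\times x,\qquad C_p=\{n: h(n)=p\cdot n\}.$$

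The arc $C_p$ lists the tangent planes through $p$. It determines the contour, since $x-p$ is orthogonal to $n$ and to $dn$ along $C_p$.

## Ambiguity and recognition

### The data and the hypotheses

The data are points drawn independently from the image of the true object. A *hypothesis* is a rigid copy of an object from a given library. It is *consistent* if its contour contains the data. A recognition method may return any consistent hypothesis.

### A success criterion

No image can distinguish $X$ from a dilate $p+\chi(X-p)$, $\chi\ne0$, and the contour of one face says nothing about the other faces. We therefore call a hypothesis *correct for $X$* if it contains a nonempty relatively open piece of such a dilate.

**Definition 2:** A viewpoint $p$ is *misleading* for a pair of faces $X,X'$ if some rigid copy of $X'$ is not correct for $X$, although its contour shares an arc with that of $X$. The face $X$ is *ambiguous* if, for some face $X'$, the misleading viewpoints have positive measure.

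The misleading viewpoints form a semi-algebraic set, so in the ambiguous case they contain a ball. Our question is: which faces are ambiguous, and how many features do the others need?

## The exceptional objects - Bifocal faces

**Definition 3:** A curved face is *bifocal* if its tangent planes satisfy

$$|\ell_1|^r\,|\ell_2|^s=c>0\qquad(|n|=1),\tag{1}$$

where $r,s$ are nonzero integers with $r+s\neq0$, and $\ell_i=f_i\cdot n-h$ for two distinct points $f_1,f_2$. One focus may be at infinity, in which case $\ell_2=e\cdot n$ for a unit vector $e$.

A bifocal face of class at least five is a piece of a surface of revolution about the line through its foci.

**Lemma 1** *Every bifocal face of class at least five is ambiguous.*

**Proof:** Take a general $p$, off the axis, for which $C_p$ is an arc. Put $u_i=f_i-p$, or $u_2=e$ for a focus at infinity. On $C_p$, equation (1) reads $|u_1\cdot n|^r|u_2\cdot n|^s=c$. For $\lambda>0$, the same equation results from the foci

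$$f_1'=p+\lambda^{s}u_1,\qquad f_2'=p+\lambda^{-r}u_2 .$$

For all but finitely many $\lambda$, three conditions hold:

- $\lambda\ne1$.
- Equation (1) with the new foci can be solved for $h$ near a chosen point of $C_p$.
- The distance $|f_1'-f_2'|$ has nonzero derivative in $\lambda$.

Near a general point of $C_p$, the new solution defines a surface patch $X'$ whose contour shares an arc with that of $X$. When $p$ moves, the implicit function theorem lets us adjust $\lambda$ to keep $|f_1'-f_2'|$ fixed. The resulting surfaces are rigid copies of $X'$.

Their axes are not parallel to the axis of $X$, because $\lambda^{r+s}\ne1$. A curved irreducible surface with two nonparallel axes of revolution is a sphere. Hence none of these copies is correct for $X$. □

**Example:** For a small distance $D=|f_1-f_2|>0$, the equation $(h-f_1\cdot n)(h-f_2\cdot n)^2=1$ defines a smooth convex body of class 6, close to the unit ball. Different values of $D$ give non-similar bodies. Yet for nearby values the construction above makes their *complete* outlines coincide, from an open set of viewpoints.

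## Recognition - The classification of ambiguous faces

From now on $X$ is a curved face of class $d\ge5$. We prove the converse of Lemma 1 in the following steps.

- We show that low-degree identities on the arcs $C_p$ extend to the whole face.
- We show that $X$ is bifocal if $m$ is a quadratic form divided by a linear one.
- We differentiate the position of a rival camera that always sees the same arc as ours.
- We show that the rival's angular velocity depends linearly on the Plücker coordinates of a line, and we exclude each possible dependence.

The viewpoint ranges over a small ball $U$, which we shrink freely. We may thus assume that ranks and dimensions are constant and that choices are analytic in $p$. By Bertini's theorem, we may also assume that $G(n,p\cdot n)$ is irreducible of degree $d$.

If $n\in C_p$ and $v\perp n$, then $n\in C_{p+tv}$. An identity valid on all the arcs may therefore be differentiated with respect to $p$ along any $v\perp n$, with $n$ fixed. We call this *sliding*.

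The sign $\equiv$ means equality of vectors modulo $n$, and $[u]$ is the matrix of $y\mapsto u\times y$. A scalar or vector function is *quadratic on $C_p$* if it is given there by quadratic forms in $n$. It is *quadratic* if it is given on the face by quadratic forms in $\xi$.

### From plane sections to the whole face

**Lemma 2** *A form of degree less than $d$ is zero if it is a form in $\xi$ vanishing on the tangent planes, or a form in $n$ vanishing on $C_p$. Let $H(y,n)$ be a polynomial, homogeneous of degree less than $d$ in $n$, that vanishes whenever $n\in C_p$ and $y\perp n$. Then $H$ vanishes whenever $y\perp n$.*

**Proof:** The first claim follows from irreducibility. For the second, the vanishing extends to the whole complex curve $G(n,p\cdot n)=0$, which meets a general projective line $y^\perp$ in $d$ points. □

We need the classical fact that an analytic function on a box, rational of bounded degree in each variable separately, is rational. It follows by rational interpolation in one variable at fixed nodes and induction on the number of variables.

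**Lemma 3** *Let $F(n)$ be a semi-algebraic analytic function, scalar or vector. Suppose that on each $C_p$ it equals $Y_p/q_p$, where the forms $Y_p,q_p$ have degrees $i,j$ with $i+j<d$. Then $F=Y(\xi)/q(\xi)$ for forms without a common factor, of degrees at most $i,j$.*

**Proof:** Sliding gives $\partial_v(Y_p/q_p)=0$ for $n\in C_p$ and $v\perp n$. The numerator of this derivative has degree $i+j$, so by Lemma 2 it vanishes for all $v\perp n$. Hence $Y_p(n)/q_p(n)=\rho(n,p\cdot n)$ for a function $\rho$ that is analytic near a general point of its domain in $\mathbb R^4$.

The function $\rho$ is rational of bounded degree along lines in the directions $(y,p\cdot y)$, $y\nparallel n$. These directions span $\mathbb R^4$, so $\rho$ is rational. Forms without a common factor have none on a general hyperplane, which gives the degree bounds. □

Write $\{u,w\}=n\cdot(u\times w)$ and $\operatorname{rot}u=n\cdot\operatorname{curl}u$. When applied to expressions in $\xi$, $\nabla$ and curl act on $n$ with $h$ fixed.

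**Lemma 4** *Suppose $q\,x\equiv\Gamma$, where $q\neq0$ is a form in $\xi$ of degree one or two and $\Gamma$ is a vector of forms of the same degree. Then, identically in $\xi$,*

$$q\operatorname{rot}\Gamma+\{\Gamma,\partial_h\Gamma\}-\{\nabla q,\Gamma\}=0.\tag{2}$$

**Proof:** Write $\nabla h=x=\Gamma/q+\sigma n$. The operator rot kills both $\nabla h$ and $\sigma n$. Apply it to $\Gamma/q$ with $h=h(n)$, using the chain rule, and replace $x$ by $\Gamma/q$ inside the brackets. This gives (2) on the face. Its degree is at most four, so Lemma 2 applies. □

### A test for bifocality

**Lemma 5** *Suppose that for each $p$ in an open set there is a linear form $\ell_p\neq0$ such that $\ell_p\,m$ is quadratic on $C_p$. Then $X$ is bifocal.*

**Proof:** By Lemma 3, $\ell m=Y(\xi)$ with $\ell$ linear and $Y$ quadratic. By Lemma 2, $n\cdot Y=0$ identically. So $Y=n\times(An+hc)$ for a constant matrix $A$ and vector $c$, that is,

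$$\ell x\equiv An+hc.$$

By moving the axes we may take $\ell=h$ or $\ell=n_3$.

Let $\ell=h$. Then (2) says that $A$ is symmetric and $\{An,c\}=0$. If $c=0$, then $h^2-n\cdot An$ is constant on the unit sphere, so $d\le2$. Otherwise take $c=\gamma e_3$. The condition $\{An,e_3\}=0$ gives $An\equiv\beta n_3e_3$, so $hx\equiv(\beta n_3+\gamma h)e_3$.

Let $\ell=n_3$. Then (2) gives $c=\gamma e_3$ and

$$n_3\operatorname{rot}(An)=(\gamma+1)\{e_3,An\}.$$

If $\gamma=-1$, then $A$ is symmetric and $2n_3h-n\cdot An$ is constant on the sphere, so again $d\le2$. Otherwise, setting $n_3=0$ shows that the upper left $2\times2$ block of $A$ is scalar. Subtracting a scalar matrix from $A$ makes this block zero. The remaining terms give $A_{3i}=-\gamma A_{i3}$ for $i=1,2$. After moving the origin to $(A_{13},A_{23},0)$ we get $n_3x\equiv(A_{33}n_3+\gamma h)e_3$.

In both cases $x\equiv(\ell'/\ell)e_3$ with $\ell,\ell'$ linear in $(n_3,h)$. On the unit sphere $dh=x\cdot dn=(\ell'/\ell)\,dn_3$. So the point $(n_3,h)$ moves along a trajectory of the planar linear system $\dot n_3=\ell$, $\dot h=\ell'$.

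This trajectory is algebraic. Since $d>2$, it is not contained in a line or in a conic centred at the origin. Non-real eigenvalues give only such conics or spirals, and a Jordan block gives only lines or transcendental curves. The system is therefore diagonalizable over $\mathbb R$, and the trajectory has the form (1). □

### The motion of the rival camera

Assume now that $X$ is ambiguous, with rival $X'$, and is not bifocal. By Lemma 5 we may assume:

$$\text{for no }p\in U\text{ is a nonzero linear form times }m\text{ quadratic on }C_p.\tag{$*$}$$

For $p\in U$ choose a misleading copy $p+R^{-1}(X'-p')$, with the rotation $R$ and the point $p'$ analytic in $p$. At a general point of the shared arc, the plane through $p$ determined by the image tangent touches both $X$ and the copy.

The triples consisting of $p$, a point of $X$, and a tangent plane there through $p$ form a four-dimensional manifold. The triples just found form a four-dimensional semi-algebraic subset, which therefore contains an open set. So we may assume that for all $p\in U$ and $n\in C_p$, the plane through $p'$ with normal $Rn$ touches $X'$ at an analytically varying point $x'\neq p'$.

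Define vector-valued 1-forms on $U$ by $dR=R[\omega]$ and $\theta=R^{-1}dp'$. They satisfy

$$d\omega(u,v)=-\omega(u)\times\omega(v),\qquad d\theta(u,v)=-\omega(u)\times\theta(v)+\omega(v)\times\theta(u).\tag{3}$$

A variation $(v,dn)$ of the pair $(p,n)$ satisfies $(x-p)\cdot dn=n\cdot v$. Differentiating $Rn\cdot(x'-p')=0$ and using $Rn\cdot dx'=0$ gives

$$R^{-1}(x'-p')\cdot(dn+\omega(v)\times n)=n\cdot\theta(v).$$

The case $v=0$ shows that $R^{-1}(x'-p')=(x-p)/\mu$ for a nonvanishing function $\mu(p,n)$, the ratio of the two depths. The general case then reads

$$\mu\;n\cdot\theta(v)=n\cdot v+\omega(v)\cdot(m-n\times p)\qquad\text{on }C_p.\tag{4}$$

**Lemma 6** *The rank of $\omega$ is at least two.*

**Proof:** Otherwise $R$ is constant on some connected surface $S\subset U$. For $v$ tangent to $S$ we then have $\mu\,n\cdot\theta(v)=n\cdot v$. Eliminating $\mu$ between two independent such vectors gives a quadratic identity in $n$. By Lemma 2, $\chi=1/\mu$ is constant on $C_p$ and $\theta(v)=\chi v$.

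Thus $dp'=\chi R\,dp$ on $S$. Differentiating gives $d\chi\wedge dp=0$, so $\chi$ is constant on $S$. Hence $x'=p'+\chi R(x-p)$ is the image of $x$ under one fixed similarity. The arcs $C_p$, $p\in S$, cover an open set of normals, so the chosen copy is correct for $X$. This is a contradiction. □

Let $N$ be the space of linear forms in $n$, regarded as functions on $C_p$. Let $E_p$ be spanned by $N$ and the three coordinates of $m$. We record three consequences of $(*)$.

1. We have $\dim E_p\ge5$. Otherwise two independent components of $m$ are linear on $C_p$, and $n\cdot m=0$ expresses the third as a quadratic form over a linear one.
2. The function $\mu$ is not constant on $C_p$. Otherwise (4) and Lemma 6 give $\dim E_p\le4$.
3. If $\dim E_p=5$ and a function $\nu$ satisfies $\nu N\subset E_p$, then $\nu$ is constant. Indeed $N\cap\nu N\ne0$, so $\nu=\ell_1/\ell_2$ for linear forms $\ell_1,\ell_2$. If these are independent, then $(\ell_1N+\ell_2N)/\ell_2$ has dimension five and equals $E_p$, contrary to $(*)$.

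### Faces with an axis

**Lemma 7** *We have $\dim E_p=6$.*

**Proof:** Otherwise there is a relation $e(p)\cdot m+t(p)\cdot n=0$ on $C_p$ with $|e|=1$, unique up to sign. By sliding,

$$\partial_ve\cdot m+\partial_vt\cdot n=\nu\,(v\cdot n)$$

for all $v$ and some function $\nu$ on $C_p$. By consequence 3, $\nu$ is constant. Uniqueness of the relation gives $\partial_ve\parallel e$, so $e$ is constant, say $e=e_3$.

By Lemma 3, $m_3$ is a linear form in $\xi$. Now $m_3=\partial_\varphi h$, where $\varphi$ is the angle about $e_3$. Moving the origin reduces the equation to $\partial_\varphi h=ch$ or to $\partial_\varphi h=cn_3$. Since $h$ is algebraic and nonzero, $c=0$. So $X$ is a surface of revolution, and $m=a\,n\times e_3$ with $\partial_\varphi a=0$.

Equation (4) becomes $\mu\ell_v=L_v+aM_v$, with the linear forms

$$\ell_v=n\cdot\theta(v),\qquad L_v=n\cdot v-\omega(v)\cdot(n\times p),\qquad M_v=\omega(v)\cdot(n\times e_3).$$

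Independent vectors in $\ker\theta$ give independent relations among $n$ and $m$, so $\theta$ has rank at least two. Choose $v_1,v_2$ whose forms $\ell_1,\ell_2$ are independent. Eliminating $\mu$ gives

$$(\ell_2L_1-\ell_1L_2)+a\,(\ell_2M_1-\ell_1M_2)=0.\tag{5}$$

Suppose the second bracket is zero. Then so is the first, and $\mu=\alpha+\beta a$ with constants $\alpha$ and $\beta\ne0$. By $(*)$, $a$ is not a ratio of linear forms, so $L_v=\alpha\ell_v$ and $M_v=\beta\ell_v$ for every $v$. This says that $v=(p+\frac\alpha\beta e_3)\times\omega(v)$ for every $v$, which is impossible.

So (5) expresses $a$ as a ratio of quadratic forms on each $C_p$. By Lemma 3 and $(*)$, $a=Q_1/Q_2$ for coprime quadratic forms in $\xi$. By Lemma 2, $\partial_\varphi(Q_1/Q_2)=0$ identically. The $Q_i$ are therefore real eigenvectors of $\partial_\varphi$, whose only real eigenvalue is zero. Thus

$$Q_i=\alpha_i(n_1^2+n_2^2)+B_i(n_3,h).$$

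For general $p$, the brackets in (5) are nonzero multiples of $Q_1(n,p\cdot n)$ and $Q_2(n,p\cdot n)$. The second bracket vanishes at $n=e_3$. So $B_2(1,p_3)=0$ for an interval of values of $p_3$, and $B_2=0$.

Both brackets vanish at the real point $\ell_1=\ell_2=0$. Since $Q_2=\alpha_2(n_1^2+n_2^2)$, this point is $e_3$. Hence $B_1=0$ too, contradicting coprimality. □

### The general case

By Lemma 7 and (4), $\theta$ is invertible. Put $A=\omega\circ\theta^{-1}$ and $W=A^T$. Then (4) reads

$$\mu n=Wm+Bn\qquad\text{on }C_p,\tag{6}$$

for a matrix $B(p)$. If $W$ has rank three, we solve for $m$ and use $n\cdot m=0$:

$$m=Pn+\mu W^{-1}n,\qquad \mu=-q_1/q_2,\qquad q_1=n\cdot Pn,\quad q_2=n\cdot W^{-1}n.\tag{7}$$

Here $q_2\neq0$, because an antisymmetric $3\times3$ matrix is singular. The forms $q_1,q_2$ are coprime, because $E_p=N+\mu N$ has dimension six.

**Lemma 8** *There are constant matrices $W_0,W_1$ and a scalar function $\lambda$ such that $W=\lambda(p)(W_1+[p]W_0)$. Moreover, the functions*

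$$n\cdot W_0m\qquad\text{and}\qquad n\times W_1m-hW_0m\tag{8}$$

*are quadratic.*

**Proof:** We first show that $w=(\partial_yA)y$ is parallel to $Ay$ for every $y$. Take the scalar product of (6) with $y$ and slide along $y$. This gives

$$w\cdot m+y\cdot(\partial_yB)n=0\qquad(n\in C_p,\ y\perp n).\tag{9}$$

Let $A$ have rank three, and write $w=Az$. By (7), (9) and Lemma 2, $q_1\,(z\cdot n)$ is divisible by $q_2$ on the line $y^\perp$. For general $y$ the two quadratic forms have no common root there. So $z\cdot n=0$ on the line, and $z\parallel y$.

Let $A$ have rank two, with kernel spanned by $k$ and image $e^\perp$. By (6), $\mu=\ell_1/\ell_2$ for independent linear forms, where $\ell_2=k\cdot n$. The components of $\ell_2m$ orthogonal to $e$ are quadratic on $C_p$. So $n\cdot m=0$ gives $e\cdot m=Y/(\ell_2\,e\cdot n)$ for a cubic form $Y$, which by $(*)$ is not divisible by $e\cdot n$. Write $w=Az+\sigma e$ with $z\perp k$. By (9) and Lemma 2,

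$$\sigma Y+(e\cdot n)\big(\ell_1\,(z\cdot n)+\ell_2\;y\cdot(\partial_yB)n\big)=0\qquad\text{on }y^\perp .$$

For general $y$, evaluation at $n=e\times y$ gives $\sigma=0$. Evaluation at $n=k\times y$ then gives $z\in\operatorname{span}(k,y)$. So $w\parallel Ay$ in both cases.

It follows that the direction of $Ay$ is constant along lines of direction $y$. Thus, for $p,\tilde p\in U$,

$$A(p)(\tilde p-p)\ \parallel\ A(\tilde p)(\tilde p-p).$$

The ratios of the coordinates of these vectors are fractional-linear in each variable separately, hence rational. Represent them by a polynomial vector $F(p,\tilde p)$ with coprime coordinates. Since $A(p)$ has rank at least two, the coordinates of $A(p)(\tilde p-p)$ are coprime in $\tilde p$. So $A(p)(\tilde p-p)=\lambda(p)F(p,\tilde p)$ for general $p$.

Hence $F$ is affine in $\tilde p$, and by symmetry affine in $p$. It vanishes for $\tilde p=p$, so $F=A_1(\tilde p-p)+A_0(p\times\tilde p)$. Therefore

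$$A(p)y=\lambda(p)\big(A_1y+A_0(p\times y)\big).\tag{10}$$

Take $W_1=A_1^T$ and $W_0=-A_0^T$.

The cross product of (6) with $n$ now gives, on $C_p$,

$$n\times W_1m-hW_0m+(n\cdot W_0m)\,p=K_p(n),$$

with $K_p$ a vector of quadratic forms. Sliding along $v=n\times e_j$ shows that each $n_i\,(n\cdot W_0m)$ equals a cubic form $Y_i$ on $C_p$. By Lemma 2, $n_jY_i=n_iY_j$ identically. So $n\cdot W_0m$ is quadratic on $C_p$, and then so is the other function in (8). Lemma 3 completes the proof. □

One of the remaining cases needs a calculation, which we give separately.

**Lemma 9** *There are no constant matrices $M,P$ and vector $c$ with $hx\equiv Mm+Pn+hc$.*

**Proof:** Move the origin to $c$. Since $(c\cdot n)x\equiv-c\times m$, we get a relation of the same kind with $c=0$.

For unit $n$, let $L$ act on $n^\perp$ by $Lu\equiv M(n\times u)$. Its trace is $t=\operatorname{tr}(M[n])$ and its determinant is $D=n\cdot\operatorname{adj}(M)n$. The relation says $(h-L)x\equiv Pn$. By the Cayley–Hamilton theorem,

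$$(h^2-th+D)\,x\equiv(h-t)a+b,\qquad a=Pn,\quad b=M(n\times Pn).$$

The coefficients of $h^3$, $h^2$ and $h$ in (2) give, in turn,

$$\operatorname{rot}a=0,\qquad\operatorname{rot}b=0,\qquad\{\nabla t,b\}=\{\nabla D,a\}.$$

By the first identity $P$ is symmetric, and we take it diagonal. Then $n\times Pn=(c_1n_2n_3,\,c_2n_3n_1,\,c_3n_1n_2)$ with $c_1+c_2+c_3=0$. The second identity says that

$$M\operatorname{diag}(c_1,c_2,c_3)=\begin{pmatrix}k&l_3&l_2\\ l_3&k&l_1\\ l_2&l_1&k\end{pmatrix},\qquad\text{so}\qquad b\equiv\begin{pmatrix}kn_2n_3-l_1n_1^2\\ kn_3n_1-l_2n_2^2\\ kn_1n_2-l_3n_3^2\end{pmatrix}.$$

Suppose some $c_i$ vanishes, say $c_3$. Then $k=l_1=l_2=0$, and $a,b$ are multiples of $e_3$ modulo $n$. So $m_3=0$, contrary to Lemma 7.

So all $c_i\neq0$. The second coordinate of $\nabla t$ is $l_2(1/c_1-1/c_3)$, and the others follow cyclically. In $D$, the coefficient of $n_i^2$ is $c_i(k^2-l_i^2)/(c_1c_2c_3)$, and that of $n_1n_3$ is $(kl_2-l_1l_3)/(c_1c_3)$. Comparing the coefficients of $n_1^2n_2$, $n_2n_3^2$ and $n_1n_2n_3$ in the third identity gives

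$$kl_2\Big(\frac2{c_1}-\frac1{c_3}\Big)=\frac{l_1l_3}{c_2}=kl_2\Big(\frac2{c_3}-\frac1{c_1}\Big),\qquad\sum_ic_i^2(k^2-l_i^2)=0.$$

The cyclic permutations of these equations hold too.

Suppose $k\ne0$. Then $l_2\neq0$ forces $c_1=c_3$. At most one pair of the $c_i$ can be equal, so $l_1=l_3=0$, and the first equation gives $l_2=0$ after all. By symmetry every $l_i$ vanishes, and the last equation is violated.

Hence $k=0$, and the last equation gives $M=0$. Then $hm=n\times Pn$, contrary to $(*)$. □

We recall that the line through $p$ with direction $y$ has Plücker coordinates $(y,p\times y)$. A three-dimensional vector space of Plücker vectors consists either of all lines through a point or of all lines in a plane, possibly at infinity.

**Theorem 1** *A curved face of class at least five is ambiguous if and only if it is bifocal.*

**Proof:** Lemma 1 gives one direction. For the other, we show that Lemma 8 leads to a contradiction.

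*Rank two.* Consider the linear map $(A_1\ A_0):\mathbb R^6\to\mathbb R^3$. If it is not onto, then $e\cdot\omega=0$ for a constant $e\ne0$. By (3), $e\cdot(\omega(u)\times\omega(v))=0$ for all $u,v$. This is false, since $\omega$ has image $e^\perp$.

If the map is onto, its kernel has dimension three. By (10), the kernel contains a line through each $p\in U$. These lines depend on at least two parameters, so the whole kernel consists of Plücker vectors. The lines do not lie in one plane, so the kernel consists of all lines through a point.

If this point is finite, make it the origin. Then $W_1=0$ and $W_0$ is invertible, so $hm$ is quadratic by (8). If it is at infinity in the direction $e_3$, then the last row of $W_1$ and the first two rows of $W_0$ vanish, while the other three rows are independent. By (8), $n_3m$ is quadratic. Both conclusions contradict $(*)$.

*Rank three.* By (7) and (8), $\mu\,(n\cdot W_0W^{-1}n)$ is quadratic on $C_p$. Multiply by $q_2$ and apply Lemma 2. Since $q_1,q_2$ are coprime, $n\cdot W_0W^{-1}n=\gamma(p)\,q_2$. The substitution $n=Wy$ turns this into

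$$W_1y\cdot W_0y=\gamma(p)\,\big(y\cdot W_1y+p\cdot(W_0y\times y)\big).\tag{11}$$

Suppose the left side is a nonzero form. Varying $p$ shows that $W_0y\times y$ is a constant vector times this form. Being orthogonal to $y$, it vanishes. So $W_0$ is a nonzero scalar matrix, which we normalize to the identity. The quadratic function $hm-n\times W_1m$ is orthogonal to $n$, so it equals $n\times(Pn+hc)$ for a constant matrix $P$ and vector $c$. This contradicts Lemma 9.

Hence $W_1y\cdot W_0y=0$ for all $y$. The vectors $(W_0y,-W_1y)$ then form a three-dimensional space of Plücker vectors, and $W(p)y=0$ exactly when the corresponding line contains $p$. As $W(p)$ is invertible, these are the lines of a plane. Two cases remain.

*The plane is finite.* Take it to be $x_3=0$. Then $W_0y=(y_1',y_2',0)$ and $W_1y=(0,0,y_3')$, where $y'=Ty$ for an invertible matrix $T$. Solving $Wy=n$ shows that, on $C_p$, the vector $W^{-1}n$ is parallel to

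$$Z(\xi)=T^{-1}(n_2,-n_1,h)=Z_0n+hz,\qquad z\ne0.$$

By (7) and Lemma 3, $\Gamma=m\times Z$ is quadratic. By Lemma 2, $\Gamma\cdot Z=0$ identically. The coordinates of $Z$ are independent linear forms, so $\Gamma=(P_0n+hc)\times Z$ for constants $P_0,c$. Thus

$$m=P_0n+hc+\nu Z,\qquad\nu=-Q_1/Q_2,\qquad Q_1=n\cdot(P_0n+hc),\quad Q_2=n\cdot Z.$$

By $(*)$, $Q_1$ and $Q_2$ are coprime. Also $\Gamma=(n\times x)\times Z\equiv Q_2x$. The field $m=n\times\nabla h$ has zero divergence, so

$$\operatorname{tr}P_0+\nu\operatorname{tr}Z_0+Z\cdot\nabla\nu+x\cdot(c+\nu z+Z\,\partial_h\nu)=0.$$

The last bracket is $\partial_h(P_0n+hc+\nu Z)$, which is orthogonal to $n$. We may therefore replace $x$ by $\Gamma/Q_2$. Clearing denominators gives $Q_2\alpha=Q_1\beta$, where $\alpha$ is a quadratic form and

$$\beta=Q_2\operatorname{tr}Z_0-Z\cdot\nabla Q_2+\Gamma\cdot z.$$

By Lemma 2 and coprimality, $\beta$ is a constant multiple of $Q_2$. But the coefficient of $h^2$ is $-|z|^2$ in $\beta$ and zero in $Q_2$.

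*The plane is at infinity.* Then $W_0=0$, and $\theta=\kappa Z^T\omega$ with the constant matrix $Z=W_1^{-1}$ and $\kappa=1/\lambda$. Write $d\kappa=\kappa\,g\cdot\omega$. Substitute in (3), using the identity $Z^Ta\times b+a\times Z^Tb=(\operatorname{tr}Z-Z)(a\times b)$. The result is

$$Z^T[g]=\operatorname{tr}Z-S,\qquad S=Z+Z^T.$$

Since $Z^T[g]Z$ is antisymmetric, $y\cdot(\operatorname{tr}Z-S)Zy=0$ for all $y$. Taking eigenvectors of $S$ shows that each eigenvalue of $S$ is $0$ or $\operatorname{tr}Z$. The eigenvalues sum to $2\operatorname{tr}Z$, which leaves two possibilities.

- If $S=0$, then $Z$ is antisymmetric and so singular.
- Otherwise $\operatorname{tr}Z-S$ is a nonzero multiple of a rank-one matrix $ee^T$. Then $(y\cdot e)(e\cdot Zy)=0$ for all $y$, and $Z$ is again singular.

Both contradict the invertibility of $Z$. □

## The number of features

**Theorem 2** *Let $X$ be a curved face of class at least five that is not bifocal, and fix a countable library of objects. For almost every viewpoint, and almost every choice of seven points on the contour of $X$, every consistent hypothesis is correct for $X$.*

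**Proof:** By Theorem 1, almost no viewpoint is misleading for $X$ and any face in the library. Fix a viewpoint that is not, and a library object $V'$. If a copy $gV'$ is not correct, then its contour meets that of $X$ in finitely many points.

Consider the tuples $(g,y_1,\dots,y_7)$ for which this intersection is finite and contains every $y_i$. They form a semi-algebraic set with finite fibres over the six-dimensional group of rigid motions. Its projection to the seven-dimensional space of data has dimension at most six, and so has measure zero. Now take the union over the library. □

Suppose, for example, that the library consists of one object $V$ whose whole boundary is such a face. Compact connected analytic surfaces that share an open piece coincide, and comparing diameters gives $|\chi|=1$. The value $\chi=-1$ puts the hypothesis behind the camera. So seven features determine the pose exactly, up to the symmetries of $V$.

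Seven cannot be lowered in general. Let $X$ be a surface patch of class at least five that is not a surface of revolution. The first two paragraphs of the proof of Lemma 7 use only $(*)$, so $\dim E_p=6$ for general $p$. The functions in $E_p$ are the normal velocities of $X$ under infinitesimal rigid motions. The conditions that the contour pass through six general points of an arc therefore have a nonsingular Jacobian with respect to the pose. By the implicit function theorem, every sufficiently small perturbation of $X$ can be fitted through those points. A countable library may contain arbitrarily small perturbations that share no piece with any similar copy of $X$.

Finally we return to the noisy features of (Lindenbaum and Ben-David 94). These are drawn uniformly from the $\Delta$-neighbourhood of the observed curve, a compact semi-algebraic curve in the image plane. A hypothesis is now consistent if its contour passes within $\Delta$ of every feature.

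**Corollary** *Let $X$, the library and the viewpoint be as in Theorem 2. Let $T$ be a compact set of hypotheses, drawn from finitely many library objects and containing the true instance. Suppose that a fraction $\beta>0$ of the length of the observed curve belongs to the contour of $X$, and that at least*

$$\frac1\beta\,\max\Big(14,\ 8\ln\frac1\delta\Big)$$

*features are drawn. Then for every $\epsilon>0$ there is $\Delta_0>0$ such that, for $\Delta<\Delta_0$, with probability at least $1-\delta$, every consistent hypothesis in $T$ is within $\epsilon$ of one that is correct for $X$.*

**Proof:** The hypotheses in $T$ at distance at least $\epsilon$ from all correct ones form a compact set. The relation "this point lies on the contour of this hypothesis" is closed, by the frontier condition on faces. So the data tuples lying exactly on the contour of one of these hypotheses form a closed set $\mathcal B$, and failure requires the data to lie within $O(\Delta)$ of $\mathcal B$.

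As $\Delta\to0$, the distribution of a feature converges weakly to normalized arc length. The upper limit of the failure probability is therefore at most the limiting probability of $\mathcal B$. By Theorem 2, this is at most the probability that six or fewer features fall on the contour of $X$. By Chernoff's bound, that probability is less than $\delta$. □

The threshold $\Delta_0$ depends on the scene and on $T$, $\epsilon$ and $\delta$. The number of features depends only on $\beta$ and $\delta$.

## Conclusion

We classified the curved semi-algebraic faces of class at least five that a generic calibrated view fails to determine: they are exactly the bifocal surfaces of revolution. Every other face in this range is recognized and localized by seven exact features, up to a dilation about the camera. This holds for any method that returns a consistent hypothesis, and for any countable library.

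Faces of class two are always ambiguous, since every quadratic cone has sections that are circles of any given radius, in two directions unless the cone is circular. Classes three and four, which include the torus, remain undecided. Our proof uses polynomial identities of degree four, and Lemma 2 does not extend these when $d\le4$.
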